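\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathbf{q}}
\DeclareMathOperator{\dist}{dist}

\title[Removing constraint qualifications by reformulation]{On removing constraint qualifications by reformulation in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}\hspace*{10pt} The existence of Lagrange multipliers depends on how the feasible set is described in the form $G(u)\in\K$, with $\K$ closed and convex in a Hilbert space. We determine how much can be gained by choosing the description freely, when the derivative of the objective function has a given concave modulus of continuity $\omega$. In an infinite-dimensional Hilbert space, every closed set has a $C^1$ description that yields multipliers at all local minimizers of all such objective functions if and only if $\omega$ satisfies the Dini condition. In the same setting we find the exact condition on the modulus of continuity of $G'$. The lower bounds come from an explicit constraint system that satisfies Robinson's condition in an $\ell^\infty$ space. For $C^{1,\alpha}$ objective functions with $0<\alpha<1$, and in every Hilbert space of dimension at least three, descriptions with modulus $r^\alpha|\log r|^\beta$ suffice for all closed sets if and only if $\beta>1/2$.

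{\bf Keywords:}\hspace*{10pt} Constrained optimization, KKT system, Proper Lagrange multiplier, Guignard's condition, Dini condition.
\vspace{8pt}

\section{Introduction}
Existence theorems for Lagrange multipliers usually assume a constraint qualification (cf. \cite{Gui,Rob,ZK}). Such an assumption concerns the description of the feasible set, and its failure can often be repaired by writing the constraints differently. For instance, one replaces $u^2=0$ by $u=0$. This leads to three questions.
\begin{enumerate}[$\bullet$]
\item Can every closed set be described so that the KKT system holds at all local minimizers, and how smooth must the objective function be for this?
\item How smooth can such a description be?
\item Is anything lost by requiring the multipliers to lie in a Hilbert space?
\end{enumerate}

Our starting point is the paper of Tan \cite{Tan} on the problem
\begin{equation}\label{eq:P}
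\min f(u)\quad\mbox{s.t.}\ \ G(u)\in\K,
\end{equation}
where $G$ maps a real Hilbert space $\U$ into a real Hilbert space $\X$ and $\K\subset\X$ is closed and convex. For fixed $G$ and $\K$, that paper splits the existence of multipliers into three steps. Guignard's condition gives a convex surrogate model for all objective functions at once. A closed range condition then gives an essential Lagrange multiplier, and two further conditions allow it to be extended to a proper one. We ask how far this theory can be improved when only the feasible set is fixed and $\X$, $G$ and $\K$ are at our disposal.

\begin{Definition}
A description of a nonempty closed set $M\subset\U$ consists of a real Hilbert space $\X$, a continuously Fr\'echet differentiable map $G:\U\to\X$ and a closed convex set $\K\subset\X$ with $M=G^{-1}(\K)$. An element $\lambda\in\X$ is a proper Lagrange multiplier of \eqref{eq:P} at $x\in M$ if
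\begin{equation}\label{eq:KKT}
Df(x)+G'(x)^*\lambda=0,\qquad \langle\lambda,\zeta-G(x)\rangle\le0\quad\forall\ \zeta\in\K.
\end{equation}
\end{Definition}

By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized by $\omega(r)=1$ for $r\ge1$. A differentiable map $F$ is of class $C^{1,\omega}$ if every point has a neighborhood on which $\|F'(u)-F'(w)\|\le C\omega(\|u-w\|)$ for some $C$. This class depends only on the size of $\omega$ near $0$, up to constant factors. A description is of class $C^{1,\sigma}$ if $G$ is.

\begin{Definition}
A description of $M$ is $\omega$-qualified if, for every $f\in C^{1,\omega}$, the problem \eqref{eq:P} has a proper Lagrange multiplier at each of its local minimizers.
\end{Definition}

The first question has the following answer.

\begin{theorem}\label{thm:dini}
Let $\U$ be infinite-dimensional and let $\omega$ be a modulus. Every nonempty closed subset of $\U$ has an $\omega$-qualified description if and only if
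\begin{equation}\label{eq:dini}
\int_0^1\frac{\omega(r)}{r}\,dr<\infty .
\end{equation}
\end{theorem}

For the second question, let $\sigma$ be a modulus with $\sigma(r)/r\to\infty$ as $r\to0$. The remaining, Lipschitz, case is elementary (see Remark \ref{rem:lip}). Put $t_0=1$ and let $t_{k+1}$ be the largest number in $(0,t_k]$ such that
\begin{equation}\label{eq:sparse}
\sigma(t_{k+1})\le\frac12\,\sigma(t_k)\quad\mbox{and}\quad\frac{t_{k+1}}{\sigma(t_{k+1})}\le\frac12\,\frac{t_k}{\sigma(t_k)} .
\end{equation}

\begin{theorem}\label{thm:two}
Let $\U$ be infinite-dimensional and let $\omega,\sigma$ be moduli with $\sigma(r)/r\to\infty$ as $r\to0$. Every nonempty closed subset of $\U$ has an $\omega$-qualified description of class $C^{1,\sigma}$ if and only if
\begin{equation}\label{eq:cond}
\sum_{k=0}^\infty\left(\frac1{\sigma(t_k)}\int_0^{t_k}\frac{\omega(r)}{r}\,dr\right)^2<\infty .
\end{equation}
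\end{theorem}

Both directions are proved in a stronger form. When \eqref{eq:dini} or \eqref{eq:cond} holds, one map $G$ serves all closed sets, in any dimension (Theorem \ref{thm:univ}). For the converse we construct one set $M$, depending only on $\omega$, from uniformly $C^{1,\omega}$ inequalities that satisfy Robinson's condition in an $\ell^\infty$ space. When the relevant condition fails, every description of $M$ with the smoothness in question violates the classical Guignard condition at a generic boundary point (Theorem \ref{thm:bad}).

For H\"older-like moduli the lower bound already holds in $\R^3$. We say that $\sigma$ is of \emph{power type} if there are $0<\gamma_1\le\gamma_2<1$ and $C\ge1$ with
\begin{equation}\label{eq:power}
C^{-1}(s/r)^{\gamma_2}\le\sigma(s)/\sigma(r)\le C(s/r)^{\gamma_1}\quad\forall\ 0<s\le r\le1 .
\end{equation}

\begin{theorem}\label{thm:three}
Let $3\le\dim\U\le\infty$, let $\omega$ be a modulus and let $\sigma$ be a modulus of power type. Every nonempty closed subset of $\U$ has an $\omega$-qualified description of class $C^{1,\sigma}$ if and only if
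\begin{equation}\label{eq:sq}
\int_0^1\left(\frac{\omega(r)}{\sigma(r)}\right)^2\frac{dr}{r}<\infty .
\end{equation}
In particular, if $0<\alpha<1$, $\omega(r)\asymp r^\alpha$ and $\sigma(r)\asymp r^\alpha|\log r|^\beta$ near $0$, this is the case if and only if $\beta>1/2$.
\end{theorem}

Thus $C^{1,\alpha}$ objective functions may require a description that is strictly rougher than $C^{1,\alpha}$. If $\X$ is allowed to be an arbitrary Banach space, neither this loss nor the Dini condition appears (see Remark \ref{rem:banach}). This answers the third question.

For a fixed description, the weakest constraint qualification was identified by Gould and Tolle \cite{GT}. Changes of description have been studied under structural assumptions. Examples are facial reduction for convex programs \cite{BW} and the reduction of constant rank systems to systems satisfying MFCQ (cf. \cite{ARS}). Lu, Su and Tan \cite{LST} recently used the essential multiplier to reformulate finite-dimensional convex problems. For arbitrary closed sets, the closest result known to us is the classical fact that a quadratic term supplies multipliers for $C^{1,1}$ objective functions. It underlies proximal normals and augmented Lagrangian duality (cf. \cite{Roc,RW}).

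Our sufficiency proof follows the idea of supporting a set by nonlinear functions, as in $\Phi$-convexity \cite{DK}. One cannot simply place all objective functions in one Hilbert space of functions, since such embeddings cost an amount of smoothness that grows with the dimension \cite{SS}. We use Gaussian kernels at many scales instead. The lower bounds rest on an $L^2$ estimate for second differences in the tradition of Marcinkiewicz (cf. \cite[Chapters V and VIII]{Ste}). Sequences like \eqref{eq:sparse} are a standard device of interpolation theory (cf. \cite{BK}).

Section \ref{sec:pre} collects preliminary facts and explains why we work with proper multipliers and with a prescribed modulus. Section \ref{sec:univ} constructs the universal map $G$. The two counterexamples are given in Sections \ref{sec:inf} and \ref{sec:fin}, where the theorems above are proved. Section \ref{sec:con} concludes, and Appendix \ref{app} proves the estimate for second differences.

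Inner products and norms in all spaces are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The letter $C$ denotes a constant that may change from line to line, and $\asymp$ means equality up to positive constant factors.

\section{Descriptions of a feasible set}\label{sec:pre}

\subsection{The linearizing cone}
Fix a description of $M$. For $x\in M$, let $T(M,x)$ be the sequential tangent cone and let $\C(x)$ be the closed convex cone generated by $\K-G(x)$. Set
\begin{equation}\label{eq:L}
d(x,w)=\dist(G'(x)w,\C(x)),\qquad L(x)=\{w\in\U:\ d(x,w)=0\}.
\end{equation}
This is the classical linearizing cone. The classical Guignard condition says that $L(x)$ and the weak sequential tangent cone have the same polar. It implies $-Df(x)\in L(x)^\circ$ whenever $x$ is a local minimizer of a differentiable $f$ on $M$.

\begin{lemma}\label{lem:d}
The function $d(x,w)$ is sublinear in $w$, vanishes for $w\in T(M,x)$ and is upper semicontinuous in $x\in M$. If $L(x)=\U$ and $x$ is a local minimizer of $f$ on $M$ with $Df(x)\ne0$, then Guignard's condition fails at $x$ and no proper Lagrange multiplier exists there.
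\end{lemma}
\begin{proof}
The distance to a convex cone is sublinear. If $u_n\in M$, $s_n\to0^+$ and $(u_n-x)/s_n\to w$, then $G'(x)w=\lim(G(u_n)-G(x))/s_n\in\C(x)$. The function $d(\cdot,w)$ is the infimum, over $s\ge0$ and $\zeta\in\K$, of the continuous functions $\|G'(\cdot)w-s(\zeta-G(\cdot))\|$. Finally, Guignard's condition and \eqref{eq:KKT} each imply $-Df(x)\in L(x)^\circ$, and this cone is $\{0\}$ when $L(x)=\U$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $G_1$ be a $C^1$ map from $\U$ into a Hilbert space, and let $M\subset\U$ be nonempty and closed. Then
\begin{equation}\label{eq:lift}
G(u)=(u,\|u\|^2,G_1(u)),\qquad \K=\overline{\operatorname{conv}}\,G(M)
\end{equation}
is a description of $M$.
\end{lemma}
\begin{proof}
Clearly $G(M)\subset\K$. Let $G(u)\in\K$. The continuous affine function $(w,s,\zeta)\mapsto s-2\langle u,w\rangle+\|u\|^2$ equals $\|y-u\|^2$ at $G(y)$. It is therefore at least $\dist(u,M)^2$ on $\K$, and it vanishes at $G(u)$. Hence $u\in M$.
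\end{proof}

\begin{Remark}
For the description \eqref{eq:lift}, the linearized constraint $G(x)+G'(x)w\in\K$ implies $\|x+w\|^2\le\|x\|^2+2\langle x,w\rangle$, that is, $w=0$. Moreover, $G'(x)$ has closed range. So every $x\in M$ solves the quadratic problem that defines the surrogate model in \cite{Tan}, and this problem has an essential Lagrange multiplier, whether or not $x$ minimizes $f$. These two objects can thus always be obtained by reformulation, but they then say nothing about optimality. This is why we ask for proper multipliers.

The linearizing cone used in \cite{Tan} is generated by the solutions $w$ of the linearized constraint, so here it is $\{0\}$, and it may differ from \eqref{eq:L}. The choice $M=\U\neq\{0\}$ shows that the necessity part of \cite[Theorem 1.1]{Tan} does not hold as stated for general convex $\K$. We make no use of that theorem.
\end{Remark}

Without a prescribed modulus for $f$, reformulation fails already in the plane.

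\begin{Example}
Let $q_1,q_2,\dots$ enumerate $\mathbb Q$ and let $h(s)=\sum_j2^{-j}(|s-q_j|-|q_j|)$. This convex function is differentiable exactly at the irrational points. Take any description of $M=\{(s,z)\in\R^2:\ z\le h(s)\}$, and put $x_s=(s,h(s))$ and $e=(0,1)$. For rational $s$, the two tangent vectors $(\pm1,h'(s;\pm1))$ add up to a positive multiple of $e$, so $d(x_s,e)=0$. By upper semicontinuity, $d(x_s,e)=0$ on a dense $G_\delta$ set of $s$, which contains an irrational number. For that $s$, the cone $L(x_s)$ contains $e$ and the tangent half-plane, so $L(x_s)=\R^2$.

The vector $v=(-h'(s),1)$ is a regular normal to $M$ at $x_s$. By \cite[Theorem 6.11]{RW}, every regular normal at a point is the negative gradient of a $C^1$ function minimized over $M$ at that point. By Lemma \ref{lem:d}, the function obtained for $v$ has no proper Lagrange multiplier at $x_s$.
\end{Example}

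\subsection{Some preliminary results}
A modulus $\omega$ is subadditive, $\omega(r)/r$ is nonincreasing, and $\omega(r)\ge\min\{r,1\}$. Throughout we write
\begin{equation}\label{eq:rho}
\rho(s)=\int_0^{|s|}\omega(r)\,dr,\qquad\mbox{so that}\quad\tfrac12|s|\,\omega(|s|)\le\rho(s)\le|s|\,\omega(|s|)\le|s| .
\end{equation}

\begin{lemma}\label{lem:rho}
On any Hilbert space, $u\mapsto\rho(\|u\|)$ is convex and differentiable, and its gradients at $u$ and $w$ differ by at most $3\omega(\|u-w\|)$.
\end{lemma}
\begin{proof}
Convexity is clear. The gradient is $\omega(\|u\|)u/\|u\|$, and it is $0$ at the origin. Let $\|u\|\ge\|w\|>0$ and $s=\|u-w\|$. The unit vectors in the directions of $u$ and $w$ differ by at most $\min\{2,s/\|w\|\}$. So the gradients differ by at most $\omega(s)+\omega(\|w\|)\min\{2,s/\|w\|\}\le3\omega(s)$. The case $w=0$ is immediate.
\end{proof}

For the sequence $\{t_k\}$ of Theorem \ref{thm:two}, put
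\[
\sigma_k=\sigma(t_k),\qquad\Omega_k=\int_{t_{k+1}}^{t_k}\frac{\omega(r)}r\,dr .
\]
Multiplying the inequalities in \eqref{eq:sparse} gives $t_{k+1}\le t_k/4$. By the maximality of $t_{k+1}$, at least one of them is an equality.

\begin{lemma}\label{lem:seq}
\begin{enumerate}[(1)]
\item $\sum_k\sigma_k\min\{1,s/t_k\}\le4\sigma(s)$ for all $s>0$.
\item Condition \eqref{eq:cond} is equivalent to $\sum_k(\Omega_k/\sigma_k)^2<\infty$.
\item If $\sigma$ is of power type, then $\sigma(r)/r\to\infty$ and \eqref{eq:cond} is equivalent to \eqref{eq:sq}.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Each term is at most $\sigma(s)$. By \eqref{eq:sparse}, the terms with $t_k>s$ at least double at each step, and those with $t_k\le s$ at least halve.

(2) One direction is trivial. The other follows from Young's convolution inequality and
\[
\frac1{\sigma_k}\int_0^{t_k}\frac{\omega(r)}r\,dr\le\sum_{i\ge0}2^{-i}\,\frac{\Omega_{k+i}}{\sigma_{k+i}} .
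\]

(3) By \eqref{eq:power}, $\sigma(r)\ge r^{\gamma_2}/C$ on $(0,1]$, and $t_{k+1}/t_k$ is bounded away from $0$. Hence $\Omega_k/\sigma_k\asymp\omega(r)/\sigma(r)$ for $r\in[t_{k+1},t_k]$, and $\log(t_k/t_{k+1})\asymp1$. Now apply (2).
\end{proof}

The next lemma is the only place where the lower bounds use that $\X$ is a Hilbert space. We write $\Delta_hg(t)=g(t+h)+g(t-h)-2g(t)$.

\begin{lemma}\label{lem:key}
Let $\sigma$ be a modulus and let $\{t_k\}_{k\ge0}\subset(0,1]$ be any sequence satisfying \eqref{eq:sparse}. For each $k$, let $\mu_k$ be either the measure $h^{-2}dh$ on $(t_{k+1},t_k]$ or the point mass $t_k^{-1}\delta_{t_k}$. Let $g:\R\to\X$ be of class $C^{1,\sigma}$ with compact support. Then there is a constant $C$ such that, for every finitely supported real sequence $\{c_k\}$,
\[
\int_\R\Big\|\sum_k\frac{c_k}{\sigma(t_k)}\int\Delta_hg(t)\,d\mu_k(h)\Big\|^2dt\le C\sum_kc_k^2 .
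\]
\end{lemma}
The proof is given in Appendix \ref{app}.

\section{A universal description}\label{sec:univ}

\begin{theorem}\label{thm:univ}
Let $\U$ be any real Hilbert space, and let $\omega,\sigma$ be moduli such that $\sigma(r)/r\to\infty$ and \eqref{eq:cond} holds. There is a map $G$ of class $C^{1,\sigma}$ from $\U$ into a Hilbert space such that, for every nonempty closed $M\subset\U$, the map $G$ and the set $\overline{\operatorname{conv}}\,G(M)$ form an $\omega$-qualified description of $M$.
\end{theorem}

\begin{proof}
We use the well-known feature map of the Gaussian kernel,
\[
\Phi(u)=e^{-\|u\|^2/2}\big(u^{\otimes n}/\sqrt{n!}\big)_{n\ge0}\in\bigoplus_{n\ge0}\U^{\otimes n},\qquad\langle\Phi(u),\Phi(w)\rangle=e^{-\|u-w\|^2/2}.
\]
It is smooth, because the power series has infinite radius of convergence. Differentiating the kernel gives $\|\Phi'(u)v\|=\|v\|$ and $\|\Phi''(u)(v,w)\|^2=\|v\|^2\|w\|^2+2\langle v,w\rangle^2$. So the map $\Phi_r(u)=r\Phi(u/r)$ satisfies, with $s=\|u-x\|$,
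\begin{gather}
\|\Phi_r(u)\|=r,\qquad\|\Phi_r'(u)\|\le1,\qquad\|\Phi_r'(u)-\Phi_r'(x)\|\le2\min\{1,s/r\},\label{eq:g1}\\
\langle\Phi(x/r),\Phi_r(x)-\Phi_r(u)\rangle=r\big(1-e^{-s^2/(2r^2)}\big)\ge\tfrac13\min\{r,s^2/r\}.\label{eq:g2}
\end{gather}

We first choose, for each $k$, finitely many triples $(r,a,b)$ of positive numbers such that for every $s\in[t_{k+1},t_k]$ one of them satisfies
\begin{equation}\label{eq:triple}
ab\min\{r,s^2/r\}\ge s\,\omega(s)/16 .
\end{equation}

\emph{Case 1: $\sigma_{k+1}=\sigma_k/2$.} Take all $r=2^jt_{k+1}$ with $j\ge0$ an integer and $r\le t_k/2$, and set
\[
a=\sigma_k\sqrt{\omega(r)/\Omega_k},\qquad b=\sqrt{\omega(r)\Omega_k}\,/\sigma_k .
\]
The intervals $(r,2r)$ are disjoint subsets of $(t_{k+1},t_k)$, so $\sum\omega(r)\le\Omega_k/\log2\le2\Omega_k$. Hence $\sum a^2\le2\sigma_k^2$ and $\sum b^2\le2(\Omega_k/\sigma_k)^2$. Given $s$, one of these $r$ satisfies $r\le s\le4r$. For it, the left side of \eqref{eq:triple} is $r\omega(r)\ge s\omega(s)/16$.

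\emph{Case 2: $\sigma_{k+1}<\sigma_k/2$.} Then $\sigma_{k+1}/t_{k+1}=2\sigma_k/t_k$. Take the single triple
\[
r=t_k,\qquad a=\sigma_k,\qquad b=\frac{2\omega(t_{k+1})}{\sigma_{k+1}}\le\frac2{\sigma_{k+1}}\int_0^{t_{k+1}}\frac{\omega(h)}h\,dh .
\]
The left side of \eqref{eq:triple} is $s^2\omega(t_{k+1})/t_{k+1}\ge s\omega(s)$.

Enumerate all the triples as $(r_i,a_i,b_i)$. Then $r_i\le1$ and $\sum a_i^2<\infty$, and $\sum b_i^2<\infty$ by \eqref{eq:cond}. Let $G_1=(a_i\Phi_{r_i})_i$, with values in the Hilbert direct sum. By \eqref{eq:g1}, the finite truncations of $G_1$ converge uniformly together with their derivatives, so $G_1$ is $C^1$. The triples belonging to $k$ contribute to $\|G_1'(u)-G_1'(x)\|$ at most $4\sqrt2\,\sigma_{k+1}\min\{1,s/t_{k+1}\}$ in Case 1, and at most $2\sigma_k\min\{1,s/t_k\}$ in Case 2. By Lemma \ref{lem:seq}(1), $G_1$ is of class $C^{1,\sigma}$. So is the description \eqref{eq:lift}.

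Now let $x$ be a local minimizer of $f\in C^{1,\omega}$ on $M$, and put $v=-Df(x)$. Taylor's formula gives $\langle v,u-x\rangle\le Cs\omega(s)$ for $u\in M$ near $x$. Let $\nu=(b_i\Phi(x/r_i))_i$ and
\[
p(u)=\langle\nu,G_1(x)-G_1(u)\rangle .
\]
By \eqref{eq:g2} and \eqref{eq:triple}, $p\ge0$ everywhere and $p(u)\ge s\omega(s)/48$ for $s\le1$. Since $p(x)=0$, we also have $Dp(x)=0$. For a sufficiently large $A$,
\[
\langle v,u-x\rangle-A\|u-x\|^2-Ap(u)\le0\quad\forall\ u\in M,
\]
because $Ap$ dominates the first term near $x$ and the quadratic term dominates it elsewhere. The left side equals $\langle\lambda,G(u)-G(x)\rangle$ with $\lambda=(v+2Ax,-A,A\nu)$. This gives the inequality in \eqref{eq:KKT} on $G(M)$, and hence on $\K$. Differentiating the same identity at $u=x$ gives $G'(x)^*\lambda=v$.
\end{proof}

\begin{Remark}\label{rem:lip}
Suppose that $\sigma(r)\asymp r$ near $0$ and $\dim\U\ge2$. Then all nonempty closed sets have $\omega$-qualified $C^{1,\sigma}$ descriptions if and only if $\omega(r)\asymp r$ near $0$. For sufficiency, use the last paragraph of the proof with $G_1=0$. For necessity, let $\tau,z$ be two coordinates, $M=\{z\le\rho(\tau)\}$ and $f=\rho(\tau)-z$. A multiplier at $0$ and Taylor's formula for $G$ give $\rho(\tau)=O(\tau^2)$.
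\end{Remark}

\begin{Remark}\label{rem:banach}
Suppose that $\X$ may be a Banach space, with $\lambda$ in its dual. For any $\omega$, take $G_1(u)=(\rho(\|u-y\|)-\rho(\|y\|))_{y\in\U}\in\ell^\infty(\U)$. This map is of class $C^{1,\omega}$ by Lemma \ref{lem:rho}. If $-\nu$ is the evaluation at $y=x$, then $p(u)=\rho(\|u-x\|)$, and the same argument shows that \eqref{eq:lift} is $\omega$-qualified.
\end{Remark}

\section{The infinite-dimensional counterexample}\label{sec:inf}

\subsection{The feasible set}
Let $\dim\U=\infty$ and $Q=\mathbb Q\cap[-1,1]$. Choose an orthonormal family consisting of vectors $e$, $a_l$ and $b_{l,q}$, where $l=1,2,\dots$ and $q\in Q$. For a sequence $\q=(q_1,q_2,\dots)$ in $Q$, put
\[
\varphi_\q(u)=\langle e,u\rangle+\sum_{l=1}^\infty2^{-l}\Big(\langle b_{l,q_l},u\rangle-\rho\big(\langle a_l,u\rangle-q_l\big)\Big),
\]
and define
\begin{equation}\label{eq:M}
M=\{u\in\U:\ \varphi_\q(u)\le0\quad\forall\ \q\}.
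\end{equation}
By Lemma \ref{lem:rho},
\begin{equation}\label{eq:unif}
\|D\varphi_\q\|\le3,\qquad\|D\varphi_\q(u)-D\varphi_\q(w)\|\le3\omega(\|u-w\|),\qquad\langle D\varphi_\q,e\rangle=1 .
\end{equation}
Thus $u\mapsto(\varphi_\q(u))_\q$ is a $C^{1,\omega}$ map into an $\ell^\infty$ space. Its derivative sends $-e$ to an interior point of the nonpositive cone, so Robinson's condition holds at every feasible point.

The function $\varphi=\sup_\q\varphi_\q$ is $3$-Lipschitz, and $\varphi(u+ze)=\varphi(u)+z$. Hence $\partial M=\{\varphi=0\}$, and this is a nonempty complete metric space.

\begin{theorem}\label{thm:bad}
Let $M$ be the set \eqref{eq:M}.
\begin{enumerate}[(1)]
\item Every $x\in\partial M$ is the unique global minimizer on $M$ of a strongly convex $f\in C^{1,\omega}$ with $Df(x)\ne0$.
\item Take a description of $M$. Assume either that \eqref{eq:dini} fails, or that the description is of class $C^{1,\sigma}$, where $\sigma(r)/r\to\infty$ and \eqref{eq:cond} fails. Then $L(x)=\U$ for all $x$ in a dense $G_\delta$ subset of $\partial M$.
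\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose $\q^n$ such that $\varphi_{\q^n}(x)\to0$ and $D\varphi_{\q^n}(x)$ converges weakly, say to $v$. By \eqref{eq:unif}, $\langle v,e\rangle=1$ and
\[
0\ge\varphi_{\q^n}(u)\ge\varphi_{\q^n}(x)+\langle D\varphi_{\q^n}(x),u-x\rangle-3\rho(\|u-x\|)\quad\forall\ u\in M .
\]
Letting $n\to\infty$ and using Lemma \ref{lem:rho}, we see that
\[
f(u)=-\langle v,u-x\rangle+3\rho(\|u-x\|)+\|u-x\|^2
\]
has the required properties.

(2) The proof has three steps.

\emph{Step 1: reduction to a density statement.} If $x\in\partial M$, $\|w\|\le1/3$ and $s\ge0$, then $\varphi(x+s(w-e))\le0$. Thus $w-e\in L(x)$. If in addition $d(x,e)=0$, then $L(x)$ contains a ball around $0$ and equals $\U$. For $\delta>0$, the set
\[
O_\delta=\{x\in\partial M:\ d(x,e)<\delta\}
\]
is open in $\partial M$ by Lemma \ref{lem:d}. By Baire's theorem it suffices to prove that it is dense.

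Let $P_l$ be the orthogonal projection onto the closed span of $a_l$ and the $b_{l,q}$, $q\in Q$. For $y\in\partial M$ we have $P_ly\to0$, so the boundary points $y-P_ly-\varphi(y-P_ly)e$ converge to $y$. It is therefore enough to approximate a point $x\in\partial M$ that satisfies $P_lx=0$ for some $l$. Fix such $x$ and $l$, and write $a=a_l$. The supremum defining $\varphi$ can be taken term by term, and $Q\setminus\{q\}$ is dense in $[-1,1]$. Hence, for $q\in Q$, $|\tau|\le1$ and $s,z\in\R$,
\begin{equation}\label{eq:page}
\varphi(x+\tau a+sb_{l,q}+ze)=z+2^{-l}\max\{0,\,s-\rho(\tau-q)\}.
\end{equation}

\emph{Step 2: one of the vectors $b_{l,q}$ is almost in the linearizing cone.} Let $\varepsilon>0$. Choose $0<r<\min\{\varepsilon,1/2\}$ such that $\|G'(u)-G'(x)\|\le\varepsilon$ for $\|u-x\|\le3r$. We claim that
\begin{equation}\label{eq:claim}
d(x+qa,\,b_{l,q})<3\varepsilon\quad\mbox{for some }q\in Q\cap(-r,r).
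\end{equation}

Let $g(t)=\chi(t)G(x+ta)$, where $\chi$ is smooth, has compact support and equals $1$ on $[-1,1]$. Under the second assumption in (2), $g$ is of class $C^{1,\sigma}$. Under the first, $g'$ is uniformly continuous, so $g\in C^{1,\tilde\sigma}$ for some modulus $\tilde\sigma$, and we set $\sigma=\sqrt{\tilde\sigma}$. In both cases $g\in C^{1,\sigma}$, $\sigma(h)/h\to\infty$ and \eqref{eq:cond} fails.

Fix $k_0$ with $t_{k_0}\le r$, and let $\mu_k=h^{-2}dh$ on $(t_{k+1},t_k]$. For $n\ge k_0$ put
\[
c_k=\frac{\Omega_k}{\sigma_k},\qquad S_n=\sum_{k=k_0}^nc_k^2,\qquad\mu=\sum_{k=k_0}^n\frac{c_k}{\sigma_k}\,\mu_k,\qquad W=2\int\rho\,d\mu .
\]
Then $S_n\to\infty$ by Lemma \ref{lem:seq}(2), and $W\ge S_n$ by \eqref{eq:rho}. The function $Z(t)=\int\Delta_hg(t)\,d\mu(h)$ is continuous, and $\int\|Z\|^2dt\le CS_n$ by Lemma \ref{lem:key}. So there is a rational $q\in(-r,r)$ with $\|Z(q)\|\le C\sqrt{S_n}$, where $C$ may depend on $r$ but not on $n$.

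Write $y=x+qa$ and $b=b_{l,q}$. By \eqref{eq:page}, the points $y\pm ha+\rho(h)b$ belong to $M$ for $0<h\le r$. Therefore
\[
Y=\int\sum_\pm\big[G(y\pm ha+\rho(h)b)-G(y)\big]\,d\mu(h)\in\C(y).
\]
By the choice of $r$,
\[
\big\|G(y\pm ha+\rho(h)b)-G(y\pm ha)-\rho(h)G'(y)b\big\|\le2\varepsilon\rho(h).
\]
It follows that $\|Y-Z(q)-WG'(y)b\|\le2\varepsilon W$. Dividing by $W$ gives
\[
d(y,b)\le2\varepsilon+C/\sqrt{S_n},
\]
which proves \eqref{eq:claim} when $n$ is large.

\emph{Step 3: passing from $b$ to $e$.} For $s\ge0$ let $y_s=y+s(b-2^{-l}e)$. By \eqref{eq:page}, all these points lie in $\partial M$. Hence $2^{-l}e-b\in T(M,y_s)$ for $s>0$. By Lemma \ref{lem:d} and \eqref{eq:claim}, for all small $s>0$,
\[
2^{-l}d(y_s,e)\le d(y_s,b)+d(y_s,2^{-l}e-b)=d(y_s,b)<3\varepsilon .
\]
Moreover, $\|y_s-x\|\le\varepsilon+2s$. Since $l$ is fixed and $\varepsilon$ is arbitrary, $x$ lies in the closure of $O_\delta$ for every $\delta>0$.
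\end{proof}

\subsection{Proofs of Theorems \ref{thm:dini} and \ref{thm:two}}
In both theorems, necessity follows from Theorem \ref{thm:bad} and Lemma \ref{lem:d}. Sufficiency in Theorem \ref{thm:two} is Theorem \ref{thm:univ}. Suppose that \eqref{eq:dini} holds, denote the value of that integral by $I$, and put
\[
\sigma(r)=\Big(\frac1I\int_0^{\min\{r,1\}}\frac{\omega(s)}s\,ds\Big)^{1/2}.
\]
This is a modulus, and $\sigma(r)\ge\sqrt r$ on $[0,1]$. The $k$-th term of \eqref{eq:cond} is $I^2\sigma_k^2\le4^{-k}I^2$. So Theorem \ref{thm:univ} applies and gives sufficiency in Theorem \ref{thm:dini}. \qed

\begin{Example}
Let $\dim\U=\infty$, $a,b>0$, and $\omega(r)\asymp|\log r|^{-a}$, $\sigma(r)\asymp|\log r|^{-b}$ near $0$. All nonempty closed sets have $\omega$-qualified descriptions exactly when $a>1$. In that case the $k$-th term of \eqref{eq:cond} is comparable to $\sigma_k^{2(a-1-b)/b}$. So the descriptions can always be chosen of class $C^{1,\sigma}$ exactly when $b<a-1$.
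\end{Example}

\section{The three-dimensional counterexample}\label{sec:fin}
In finite dimensions there is no room for the orthogonal vectors $b_{l,q}$. We replace them by directions whose separation shrinks with the scale, but much more slowly than the oscillation of $G'$.

\subsection{The feasible set}
Let $\sigma$ be of power type. By \eqref{eq:power}, we can fix an even integer $N\ge48$ so large that the sequence $h_j=N^{-j}$ satisfies \eqref{eq:sparse} and $9^j\sigma(h_j)\to0$. We call $[mh_j,(m+1)h_j)$, $m\in\mathbb Z$, the intervals of level $j$. For $t\in\R$, let $\epsilon_j(t)\in\{0,1\}$ be the parity of $\lfloor t/h_j\rfloor$, and put
\[
\theta(t)=\sum_{j=1}^\infty\epsilon_j(t)3^{-j}\in[0,1/2].
\]
We define the closed set
\begin{equation}\label{eq:M3}
M=\{(\tau,z_1,z_2)\in\R^3:\ z_1+\theta(t)z_2\le\rho(\tau-t)\quad\forall\ t\in\R\}.
\end{equation}
It contains every point $x_t=(t,0,0)$. Moreover, $x_t$ is the unique global minimizer on $M$ of the strongly convex $C^{1,\omega}$ function
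\[
f_t(u)=\rho(\tau-t)-z_1-\theta(t)z_2+\|u-x_t\|^2,\qquad u=(\tau,z_1,z_2),
\]
and $-Df_t(x_t)=(0,1,\theta(t))$.

Call $j\ge1$ \emph{good} for $t$ if $\dist(t,h_i\mathbb Z)\ge12^{j-i}h_j/8$ for $i=1,\dots,j$, and \emph{bad} otherwise. For fixed $j$,
\begin{equation}\label{eq:badset}
\big|\{t\in[0,1]:\ j\mbox{ is bad for }t\}\big|\le\frac14\sum_{m\ge0}(12/N)^m\le\frac13 .
\end{equation}
Put $\kappa_j=\rho(h_j/8)/4$. By \eqref{eq:rho}, $h_j\omega(h_j)/512\le\kappa_j\le h_j/32$.

\begin{lemma}\label{lem:good}
If $j$ is good for $t$, there is $z=(z_1,z_2)$ such that
\[
(t\pm h_j,z)\in M,\qquad z_1+\theta(t)z_2=\kappa_j,\qquad\|z\|\le4\cdot3^j\kappa_j .
\]
\end{lemma}
\begin{proof}
Let $\tau=t\pm h_j$. We have $\epsilon_i(\tau)=\epsilon_i(t)$ for $i<j$ because $j$ is good, and for $i>j$ because $N$ is even. Also $\epsilon_j(\tau)\ne\epsilon_j(t)$. So $\theta(\tau)=\theta(t)+\eta3^{-j}$, where $\eta=1-2\epsilon_j(t)$ is the same for both signs. Since $\dist(\tau,h_j\mathbb Z)=\dist(t,h_j\mathbb Z)$ and $12^m-8\ge3^m$ for $m\ge1$,
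\begin{equation}\label{eq:far}
\dist(\tau,h_i\mathbb Z)\ge3^{j-i}h_j/8,\qquad i=1,\dots,j .
\end{equation}
Define $z$ by the identity
\[
z_1+\vartheta z_2=\kappa_j\big[1-2\eta3^j(\vartheta-\theta(t))\big]\quad\forall\ \vartheta\in\R .
\]
The last two assertions of the lemma are then immediate. We check the constraint in \eqref{eq:M3} with index $t'\in\R$ at the point $(\tau,z)$.

If $t'$ and $\tau$ lie in the same interval of level $j$, then $|\theta(t')-\theta(\tau)|\le3^{-j}/2$. Hence $\eta(\theta(t')-\theta(t))\ge3^{-j}/2$ and $z_1+\theta(t')z_2\le0$.

Otherwise, let $i\in\{1,\dots,j\}$ be the first level at which $t'$ and $\tau$ lie in different intervals. Then $\epsilon_m(t')=\epsilon_m(t)$ for $1\le m<i$, so $|\theta(t')-\theta(t)|\le\frac323^{-i}$. By the convexity of $\rho$ and \eqref{eq:far},
\[
z_1+\theta(t')z_2\le4\cdot3^{j-i}\kappa_j=3^{j-i}\rho(h_j/8)\le\rho(3^{j-i}h_j/8)\le\rho(\tau-t').\qedhere
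\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}
Sufficiency follows from Theorem \ref{thm:univ} and Lemma \ref{lem:seq}(3). Suppose that \eqref{eq:sq} fails. We argue in $\U=\R^3$. In higher dimensions the same argument applies to the product of \eqref{eq:M3} with the orthogonal complement of $\R^3$.

Take a $C^{1,\sigma}$ description of \eqref{eq:M3}. Let $g(t)=\chi(t)G(x_t)$, where $\chi$ is smooth, has compact support and equals $1$ on $[-1,2]$. Put
\[
c_j=\frac{\omega(h_j)}{\sigma(h_j)},\qquad S_n=\sum_{j=1}^nc_j^2,\qquad Z_n(t)=\sum_{j=1}^n\frac{c_j}{h_j\sigma(h_j)}\,\Delta_{h_j}g(t).
\]
Since $\omega/\sigma\asymp c_j$ on $[h_{j+1},h_j]$, we have $S_n\to\infty$. Lemma \ref{lem:key} gives $\int\|Z_n\|^2dt\le CS_n$. Consider the sets
\[
E_n=\Big\{t\in[0,1]:\ \sum_{j\le n,\ j\text{ bad for }t}c_j^2\le S_n/2\quad\mbox{and}\quad\|Z_n(t)\|\le S_n^{3/4}\Big\}.
\]
By \eqref{eq:badset} and Markov's inequality, $|E_n|\ge1/3-CS_n^{-1/2}$. So the points that belong to infinitely many $E_n$ form a set of measure at least $1/3$. Fix such a point $t$, and suppose that $f_t$ has a proper Lagrange multiplier $\lambda$ at $x_t$.

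Since $x_{t\pm h_j}\in M$, we have $\langle\lambda,\Delta_{h_j}g(t)\rangle\le0$ for every $j\ge1$. If $j$ is good for $t$, take $z$ from Lemma \ref{lem:good}. Then $h_j+\|z\|\le2\cdot3^jh_j\to0$, and for large $j$
\begin{align*}
\|G(t\pm h_j,z)-G(x_{t\pm h_j})-G'(x_t)(0,z)\|&\le C\sigma(h_j+\|z\|)\,\|z\|\\
&\le C\,9^j\sigma(h_j)\kappa_j=o(\kappa_j).
\end{align*}
By \eqref{eq:KKT}, $\langle\lambda,G'(x_t)(0,z)\rangle=\kappa_j$ and $\langle\lambda,G(t\pm h_j,z)-G(x_t)\rangle\le0$. Adding the inequalities for the two signs, we obtain for all large good $j$
\[
-\langle\lambda,\Delta_{h_j}g(t)\rangle\ge2\kappa_j-o(\kappa_j)\ge h_j\omega(h_j)/512 .
\]
Consequently, whenever $t\in E_n$,
\[
\frac{S_n}{1024}-C\le-\langle\lambda,Z_n(t)\rangle\le\|\lambda\|\,S_n^{3/4},
\]
with $C$ independent of $n$. This is impossible for large $n$, so the description is not $\omega$-qualified.

For the last assertion of the theorem, a modulus comparable to $r^\alpha|\log r|^\beta$ near $0$ is of power type, and $\int_0^{1/2}|\log r|^{-2\beta}\,dr/r$ is finite exactly when $\beta>1/2$. \qed

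\section{Conclusions}\label{sec:con}
In an infinite-dimensional Hilbert space, a change of description removes the need for a constraint qualification, for all closed sets and all $C^{1,\omega}$ objective functions, exactly under the Dini condition. Condition \eqref{eq:cond} then gives the exact smoothness that can be demanded of the description. We have proved the necessity of these two conditions for general moduli only in infinite dimensions. For descriptions with a modulus of power type, the exact condition is \eqref{eq:sq} in every dimension from three on. All these restrictions come from placing the multipliers in a Hilbert space.

The positive results are existence statements. The set $\overline{\operatorname{conv}}\,G(M)$ may be hard to compute, and we make no algorithmic claim about it. The lower bounds apply to every description in the stated class, however it is obtained.

\appendix
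\section{The proof of Lemma \ref{lem:key}}\label{app}
Plancherel's theorem holds for continuous $\X$-valued functions of compact support, as one sees by expanding in an orthonormal basis. Let $dm(\xi)=\xi^2\|\hat g(\xi)\|^2d\xi$. Since $g\in C^{1,\sigma}$ has compact support, for $0<h\le1$ we have
\[
\int_\R(1-\cos h\xi)\,dm(\xi)=C\int_\R\|g'(t+h)-g'(t)\|^2dt\le C\sigma(h)^2 .
\]
We average over $h\in(0,t_k)$ and use $1-(\sin s)/s\ge\min\{1,s^2\}/C$. This gives
\begin{equation}\label{eq:psi}
\int_\R\psi_k^2\,dm\le C\quad\forall\ k,\qquad\mbox{where}\quad\psi_k(\xi)=\frac{\min\{1,t_k|\xi|\}}{\sigma(t_k)} .
\end{equation}

Recall that $1-\cos s\le\min\{|s|,s^2/2\}$ and $\int_0^\infty(1-\cos h\xi)h^{-2}dh=\pi|\xi|/2$. For either choice of $\mu_k$ it follows that
\[
0\le\int(1-\cos h\xi)\,d\mu_k(h)\le2|\xi|\min\{1,t_k|\xi|\}.
\]
The Fourier transform of $\Delta_hg$ is $-2(1-\cos h\xi)\hat g(\xi)$. So the integral in the lemma is at most
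\[
C\int_\R\Big(\sum_k|c_k|\psi_k\Big)^2dm .
\]

Fix $\xi\ne0$. By \eqref{eq:sparse}, $\psi_{k+1}(\xi)\ge2\psi_k(\xi)$ if $t_{k+1}|\xi|\ge1$, and $\psi_{k+1}(\xi)\le\psi_k(\xi)/2$ if $t_k|\xi|\le1$. At most one $k$ satisfies neither condition. Let $B_n$ be the set of $\xi\neq0$ for which $n$ is the first index maximizing $\psi_k(\xi)$. These sets partition $\R\setminus\{0\}$, and $\psi_k\le2^{1-|k-n|}\psi_n$ on $B_n$ for all $k$. By \eqref{eq:psi} and Young's convolution inequality,
\[
\int_\R\Big(\sum_k|c_k|\psi_k\Big)^2dm\le\sum_n\Big(\sum_k2^{1-|k-n|}|c_k|\Big)^2\int_{B_n}\psi_n^2\,dm\le C\sum_kc_k^2 .
\]
This proves the lemma. \qed

\end{document}
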